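# A first order barrier and a semicircle law for parabolic optimal control problems with control and state constraints in two space dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** For distributed control of the two-dimensional heat equation with constant bounds on control and state, linear finite elements are known to converge with almost first order in the mesh size $h$. We show that on quasi-uniform meshes no fixed polynomial degree improves this order in general, whatever the time discretization. For an open set of data, which contains polynomial targets, the $L^2$ error of the control is at least $ch|\log h|^{-2}$ for all small $h$. For these data the state bound exceeds the lower control bound. It lies slightly below a nondegenerate interior maximum of the state obtained without state constraint, and the control bounds are inactive at that maximum. In this regime we prove that the multiplier obeys a semicircle law in time, up to the entry and exit times, and that the active set ends in two exponentially thin cusps. Without smallness assumptions, we exclude every order above one whenever the support of the multiplier contains a nondegenerate interior spatial maximum of the state near which the control stays away from its bounds.

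**Keywords** Optimal control problem · Parabolic equation · State constraints · Finite element method · Lower error bound · Semicircle law

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with smooth boundary, and let $\Omega_T=\Omega\times(0,T)$. We study the problem

$$\min\ J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega_T)}^2+\frac\alpha2\|u\|_{L^2(\Omega_T)}^2\tag{1.1}$$

subject to

$$y_t-\Delta y+y=u\ \text{ in }\Omega_T,\qquad \partial_ny=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0,\tag{1.2}$$

$$a\le u\le b,\qquad y\le\phi\qquad\text{in }\Omega_T.\tag{1.3}$$

Here $\alpha>0$, $a<b$ and $\phi$ are constants, $y_d\in C^1(\bar\Omega_T)$, and $y_0\in C^2(\bar\Omega)$ satisfies $\partial_ny_0=0$.

Gong and Hinze [10] treat this problem by variational discretization [11], with linear elements of size $h$ and the dG(0) scheme with step $k$. Under a Slater condition and for $k\ge C^*h^2|\log h|^3$ they prove

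$$\|u-u_{h,k}\|_{L^2(\Omega_T)}\le C_s|\log h|\,\big(h^{1-2/s}+k^{1/2-1/s}\big),\qquad 4<s<\infty.\tag{1.4}$$

Purely time-dependent controls are analyzed in [7]. Christof and Vexler [6] improve the regularity theory for adjoint states and multipliers and derive error estimates without control constraints. State constraints that are pointwise only in time are studied in [13, 15]. For elliptic problems see [1, 5].

Estimate (1.4) leaves open whether first order is a property of the problem, of the scheme, or only of the proof. The experiments in [10] converge faster than predicted, and the authors point out the difficulty of finding examples that attain the predicted order. We know of no earlier lower bound that holds for an open set of data and all polynomial degrees.

We show that first order is a property of the problem. Suppose that the optimal state of the problem without state constraint has a unique, nondegenerate, interior maximum. Suppose also that its value exceeds $a$ and that the control is below $b$ there. Let $\phi$ lie slightly below this value, and let $t_-$ and $t_+$ be the first and last active times. Theorem 1 shows that the multiplier is asymptotically distributed in time like

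$$8\alpha\beta\sqrt{(t-t_-)(t_+-t)}\,dt,$$

with an explicit constant $\beta$. Within time $d$ of either end, the width of the active set lies between $\exp(-C/\sqrt{\ell d})$ and $\exp(-c/\sqrt{\ell d})$, where $\ell=t_+-t_-$. However fine the mesh is, there is therefore a time interval on which it cannot distinguish the multiplier from a moving point source. In Theorem 2 we deduce

$$\|u-v\|_{L^2(\Omega_T)}\ge c\,h\,|\log h|^{-2}\tag{1.5}$$

for all small $h$. Here $v$ is any function that at each time is piecewise polynomial of fixed degree on a quasi-uniform mesh of size $h$, possibly projected onto $[a,b]$. The mesh may change with time. In particular, the order of $h$ in (1.4) is exact on an open set of data.

Theorem 3 drops the smallness assumption. It gives the lower bound $c_\eta h^{1+\eta}$ for every $\eta>0$, provided the support of the multiplier contains one nondegenerate interior spatial maximum of $y$ near which $u$ stays away from $a$ and $b$.

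We do not prove that the power of the logarithm in (1.5) is optimal. Locally refined meshes and contact at the boundary are not covered.

Three known ideas enter the proofs. We eliminate the control to obtain a fourth order obstacle problem, see [1]. We average a potential representation around contact points, as in the regularity theory of Frehse [9] and of Caffarelli and Friedman [3] for the biharmonic operator. We also use the symmetrization that yields a quadratic equation for the Stieltjes transform of a logarithmic equilibrium measure, see [8].

Section 2 contains the optimality system and our assumption on the data. Section 3 provides estimates at contact points. The semicircle law is proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 gives examples.

## 2 Optimal control problem

We write $z=(x,t)$, $z'=(x',t')$ and $\zeta=(\xi,\tau)$. We set $\|z\|=\max\{|x|,|t|^{1/2}\}$ and $Q_r(z)=\{\zeta:\|\zeta-z\|<r\}$. The operators $\nabla$ and $D^2$ act in space, and

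$$L=\partial_t-\Delta+1,\qquad L^*=-\partial_t-\Delta+1.$$

Mean values are denoted by $\operatorname{avg}$, the total mass of a measure $\nu$ by $|\nu|$, and the projection onto $[a,b]$ by $\mathcal P$.

The states of controls with values in $[a,b]$ are bounded in $W^{2,1}_s(\Omega_T)$ for every $s<\infty$, see [12], and hence in $C^{1/2}(\bar\Omega_T)$. Convergence of such controls in $L^2$ thus implies uniform convergence of the states.

The *Slater condition* requires that one of these states be less than $\phi$ on $\bar\Omega_T$. Under this condition, (1.1)–(1.3) has a unique solution $(y,u)$. By [4] and [10, Theorem 1] there are $p\in L^1(\Omega_T)$ and a measure $\mu\ge0$, supported in the active set $\mathcal A=\{y=\phi\}$, such that

$$u=\mathcal P(-p/\alpha),\qquad \int_{\Omega_T}p\,L\chi=\int_{\Omega_T}(y-y_d)\chi+\int\chi\,d\mu\tag{2.1}$$

for all $\chi\in W^{2,1}_2(\Omega_T)$ with $\chi(0)=0$, $\partial_n\chi=0$ and $L\chi\in L^\infty(\Omega_T)$.

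We call the problem without the constraint $y\le\phi$ the *free problem*. Its solution $(\hat y,\hat u,\hat p)$ is characterized by (2.1) with $\mu=0$. Fix a target $y_d^*\in C^1(\bar\Omega_T)$ and denote its free solution by $(y^*,u^*,p^*)$.

**Assumption 1** The state $y^*$ attains its maximum $\phi^*$ over $\bar\Omega_T$ at exactly one point $z^*$. This point lies in $\Omega_T$, we have $a<\phi^*$ and $u^*(z^*)<b$, and the space-time Hessian

$$-D^2_{(x,t)}y^*(z^*)=\begin{pmatrix}H^*&\mathbf e\\ \mathbf e^T&\gamma^*\end{pmatrix}\tag{2.2}$$

is positive definite. We set $\beta=\gamma^*-\mathbf e\cdot(H^*)^{-1}\mathbf e>0$.

The Hessian exists. Indeed, $u^*$ is Hölder continuous and $u^*(z^*)=\phi^*-\Delta y^*(z^*)\ge\phi^*>a$. Hence $\alpha L^*Ly^*=y_d^*-y^*$ near $z^*$, and Schauder theory applies.

For data $(y_d,\phi)$ let $\varepsilon=\max\hat y-\phi$. The set

$$\mathcal O_\delta=\{(y_d,\phi):\ \|y_d-y_d^*\|_{C^1(\bar\Omega_T)}<\delta,\ 0<\varepsilon<\delta\}$$

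is nonempty and open, because $\hat u$ depends Lipschitz continuously on $y_d$ in $L^2$. When the data range over $\mathcal O_\delta$, the constants $c,C>0$ are independent of them. The symbol $o(1)$ then denotes a quantity that tends to zero with $\delta$, uniformly in the data and in all other variables.

**Lemma 1** *Let Assumption 1 hold and let $\delta$ be small. For data in $\mathcal O_\delta$ the Slater condition holds, $\mu\neq0$, and*

$$\|u-u^*\|_{L^2}+\|y-y^*\|_{L^\infty}+|\phi-\phi^*|+\max_{z\in\mathcal A}\|z-z^*\|=o(1).$$

*Moreover, there is a fixed $R\in(0,\frac1{16}]$ such that on $\bar Q_{8R}(z^*)\subset\Omega_T$ the function $-y^*$ is uniformly convex, $\phi^*<u^*<b$, and $-p/\alpha\le b-c$ almost everywhere.*

*Proof* Consider a sequence of data with $\delta\to0$. Then $\hat y\to y^*$ uniformly and $\phi\to\phi^*$.

The state $\underline y$ of the constant control $a$ satisfies $\underline y\le y^*$. The inequality is strict at $z^*$, since $u^*>a$ near $z^*$. Thus $\max\underline y<\phi^*$, which gives the Slater condition.

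It also follows that $(1-\eta)u^*+\eta a$ is feasible for suitable $\eta\to0$. The optimal controls therefore form a minimizing sequence for the free problem with target $y_d^*$. By strong convexity $u\to u^*$ in $L^2$. Hence $y\to y^*$ uniformly, and $\mathcal A$ shrinks to $z^*$. If $\mu$ were zero we would have $y=\hat y$, contrary to $\varepsilon>0$.

Let $\bar p$ solve the second equation in (2.1) with $\mu$ omitted. Testing with $L\chi\ge0$ gives $p\ge\bar p$, and $\bar p\to p^*$ uniformly. Since $u^*(z^*)=\phi^*+\operatorname{tr}H^*$, the last assertion follows by continuity. ∎

## 3 Pointwise estimates at contact points

Let $\Gamma(x,t)=(4\pi t)^{-1}\exp(-t-|x|^2/4t)$ for $t>0$, and $\Gamma=0$ for $t\le0$. Put

$$\check\Gamma(x,t)=\Gamma(x,-t),\qquad E(x,t)=\frac12\int_{|t|}^\infty\Gamma(x,\sigma)\,d\sigma.$$

The kernel $E$ is positive, even in $x$ and in $t$, and smooth away from the origin. It satisfies

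$$E_t=\tfrac12(\check\Gamma-\Gamma),\qquad E-\Delta E=\tfrac12(\check\Gamma+\Gamma),\qquad LE=\check\Gamma,\tag{3.1}$$

so it is a fundamental solution of $L^*L$. For $0<\|z\|\le1$ and $2j+|\gamma|\ge1$, the Gaussian bounds give

$$\Big|E(z)+\frac1{4\pi}\log\|z\|\Big|\le C,\qquad |\partial_t^j\partial_x^\gamma E(z)|\le C_{j,\gamma}\|z\|^{-2j-|\gamma|}.\tag{3.2}$$

Distinguishing the cases $|x|^2<|t|$ and $|x|^2\ge|t|$, we also have

$$\|z\|^{-2}\le C(\Gamma+\check\Gamma)(z)+|x|^2\|z\|^{-4}.\tag{3.3}$$

This section does not use Assumption 1. Let $z^*$ be any point and $0<R\le\frac1{16}$. Let $w\ge0$ be a continuous solution of

$$L^*Lw=\nu+f\quad\text{in }Q_{8R}(z^*),\tag{3.4}$$

where $\nu\ge0$ is a measure. Constants depend only on $R$ and on a bound for $\|w\|_{L^\infty}+\|f\|_{C^{1/2}}$.

We replace $\nu$ by its restriction to $Q_{4R}(z^*)$. Testing (3.4) with a cutoff function gives $|\nu|\le C$. The function $g=w-E*\nu$ is bounded in $L^1(Q_{4R}(z^*))$ and solves $L^*Lg=f$ there. By the interior Schauder estimates for $L^*$ and $L$,

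$$w=g+E*\nu\ \text{ in }Q_{2R}(z^*),\qquad \|g\|_{C^{4+1/2,\,2+1/4}(Q_{2R}(z^*))}\le C.\tag{3.5}$$

This identity holds at every point. Indeed, $\operatorname{avg}_{Q_r(z)}E(\cdot-\zeta)\le E(z-\zeta)+C$ by (3.2), so Fatou's lemma and dominated convergence apply as $r\to0$. In particular, $\nu$ has no atoms in $Q_{2R}(z^*)$.

Let $\mathcal Z=\{w=0\}\cap Q_R(z^*)$ and $\omega(r)=1/|\log r|$. We use the quantities

$$\Theta(z,r)=r^2+\int\frac{r^2\,d\nu(\zeta)}{(r+\|\zeta-z\|)^4},\qquad \Lambda(z,r)=r^2+\int\frac{r\,d\nu(\zeta)}{(r+\|\zeta-z\|)^3},$$

$$U(z;r,r')=\int_{r\le\|\zeta-z\|<r'}\frac{d\nu(\zeta)}{\|\zeta-z\|^2},\qquad N(z,r)=\int_{\|\zeta-z\|\ge r}D^2E(z-\zeta)\,d\nu(\zeta).$$

Note that $r^{-2}\nu(Q_r(z))\le16\,\Theta(z,r)$, that $\Theta\le\Lambda$, and that $|N(z,r)-N(z,r')|\le CU(z;r,r')$.

The first estimate of the next lemma says that the density of $\nu$ at one scale controls its density at all smaller scales.

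**Lemma 2** *For $z\in\mathcal Z$ and $0<\rho\le r\le R$,*

$$\frac{\nu(Q_\rho(z))}{\rho^2}+\int_{Q_r(z)}\frac{|\xi-x|^2}{\|\zeta-z\|^4}\,d\nu\le C\,\Theta(z,r),\tag{3.6}$$

$$U(z;0,\infty)\le C,\qquad \Lambda(z,r)+\int_{Q_r(z)}\frac{|\xi-x|^2}{\|\zeta-z\|^4}\,d\nu\le C\omega(r),\tag{3.7}$$

$$\Big|g_t(z)+\int_{\|\zeta-z\|\ge r}E_t(z-\zeta)\,d\nu\Big|\le C\omega(r),\tag{3.8}$$

$$(g_t+E_t*\nu)(z)=0,\qquad(\nabla g+\nabla E*\nu)(z)=0.\tag{3.9}$$

*Proof* Translate so that $z=0$. We use the inequality $\operatorname{avg}w\ge0=w(0)$ for three kinds of subsets of $\bar Q_r$: time segments of length $r^2$ or $2r^2$, spatial segments of length $r$ or $2r$, and the circle $\{|x|=r,\ t=0\}$. For each of them (3.2) gives

$$\operatorname{avg}E(\cdot-\zeta)-E(\zeta)=-\frac1{4\pi}\log\frac{2r}{\|\zeta\|}+O(1),\qquad\zeta\in Q_{2r}.\tag{3.10}$$

For $g$ and for $\zeta\notin Q_{2r}$ we use Taylor's formula.

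*Step 1.* Average over the time segment $|t|\le r^2$. The function $g$ contributes $O(r^4)$, and a point $\zeta\notin Q_{2r}$ contributes $O(r^4\|\zeta\|^{-4})$. Hence

$$\int_{Q_{2r}}\Big(1+\log\frac{2r}{\|\zeta\|}\Big)d\nu\le Cr^2\Theta(0,r).\tag{3.11}$$

*Step 2.* Let $X=e^{i\vartheta}/(4\lambda)$, where $\vartheta$ is uniform on $(0,\pi)$ and $\lambda$ is an independent exponential variable of mean one. Define

$$E_0(x,t)=-\frac1{8\pi}\,\mathbb E\log\big|t+|x|^2X\big|=-\frac1{8\pi}\int_0^\infty\log\max\Big\{|t|,\frac{|x|^2}{4\lambda}\Big\}e^{-\lambda}\,d\lambda.$$

Then $E_0=-\frac1{4\pi}\log\|\cdot\|+O(1)$ on $\mathbb R^3\setminus\{0\}$, and $E_t=e^{-|t|}\partial_tE_0$. It follows that $|\partial_t(E-E_0)|\le C$ and $|\partial_t^2(E-E_0)|\le C\|\cdot\|^{-2}$.

For $\operatorname{Im}Y\ge0$ and $\eta>0$, Poisson's formula reads

$$\frac\eta\pi\int_{\mathbb R}\frac{\log|Y-t|}{t^2+\eta^2}\,dt=\log|Y+i\eta|.$$

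Therefore

$$\mathcal K_\eta(\zeta):=\int_{\mathbb R}\frac{E_0(\xi,\tau)-E_0(\xi,\tau-t)}{t^2+\eta^2}\,dt=\frac1{16\eta}\,\mathbb E\log\Big(1+\frac{\eta^2+2\eta|\xi|^2\operatorname{Im}X}{|\tau+|\xi|^2X|^2}\Big).$$

The event $\{|X|\le1,\ \operatorname{Im}X\ge\frac12\}$ has positive probability, so

$$\mathcal K_\eta(\zeta)\ge\frac c\eta\log\Big(1+\frac{\eta^2+\eta|\xi|^2}{4\|\zeta\|^4}\Big).\tag{3.12}$$

Now insert (3.5) into

$$0\le\int_{-r^2}^{r^2}\frac{w(0,t)-w(0,0)}{t^2+\eta^2}\,dt.$$

By symmetry in $t$, the function $g$ and the points outside $Q_{2r}$ contribute at most $C\Theta(0,r)$. For $\zeta\in Q_{2r}$ we replace $E$ by $E_0$. This causes an error of at most

$$C\int_0^{r^2}\min\{t,\,t^2\|\zeta\|^{-2}\}\,\frac{dt}{t^2}\le C\Big(1+\log\frac{2r}{\|\zeta\|}\Big).$$

Extending the integral to $\mathbb R$ causes an error of at most $Cr^{-2}(1+\log(2r/\|\zeta\|))$. By (3.11),

$$\int_{Q_{2r}}\mathcal K_\eta\,d\nu\le C\Theta(0,r).$$

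In view of (3.12), the choice $\eta=\rho^2$ bounds the first term in (3.6). Fatou's lemma for $\eta\to0$ bounds the second.

*Step 3.* Taking $r=R$ in (3.6) gives $\nu(Q_\rho)\le C\rho^2$ for all $\rho>0$, and so $\Theta(0,r)\le C$. Averaging over the circle yields

$$0\le\frac{r^2}4\int_{\|\zeta\|\ge2r}\Delta E\,d\nu+Cr^2.$$

Since $\int E\,d\nu=-g(0)\le C$, (3.1) shows that $\int(\Gamma+\check\Gamma)\,d\nu\le C$. Together with (3.3) and (3.6) this gives $U(0;0,\infty)\le C$.

Consequently $\int_0^R\Theta(0,r')\,dr'/r'\le C$. The left side of (3.6) is at most $C\Theta(0,r')$ for every $r'\in[r,R]$. Averaging in $r'$ with respect to $dr'/r'$ bounds it by $C\omega(r)$. Summation over dyadic shells gives the same bound for $\Lambda(0,r)$. This proves (3.7).

*Step 4.* The time segments $0\le\pm t\le r^2$ give

$$0\le\pm\frac{r^2}2\Big(g_t(0)+\int_{\|\zeta\|\ge2r}E_t(-\zeta)\,d\nu\Big)+Cr^2\Theta(0,r).$$

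This implies (3.8) and the first identity in (3.9). Finally, average over the spatial segment from $0$ to $re$, where $|e|=1$, and divide by $r$. Dominated convergence with majorant $C\|\zeta\|^{-1}$ gives $e\cdot(\nabla g+\nabla E*\nu)(0)\ge0$ for every $e$. ∎

**Lemma 3** *Let $z,z'\in\mathcal Z$ and $0<r=\|z-z'\|\le R/3$. Then*

$$|\nabla g(z')-\nabla g(z)+N(z,2r)(x'-x)|\le Cr\Lambda(z,r).\tag{3.13}$$

*If in addition $D^2g(z)+N(z,2r)\ge\lambda I$ with $\lambda>0$, then*

$$|x'-x|\le C\lambda^{-1}\big(r+\Lambda(z,r)\big)\,r.\tag{3.14}$$

*Proof* Subtract the gradient identities (3.9) at $z$ and $z'$. By (3.6) at both points, and since $\Theta(z',3r)\le C\Theta(z,r)$, the set $Q_{2r}(z)$ contributes at most

$$C\int_{Q_{2r}(z)}\big(\|\zeta-z\|^{-1}+\|\zeta-z'\|^{-1}\big)\,d\nu\le Cr\Theta(z,r).$$

Outside this set,

$$|\nabla E(z'-\zeta)-\nabla E(z-\zeta)-D^2E(z-\zeta)(x'-x)|\le Cr^2\|\zeta-z\|^{-3}.$$

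This gives (3.13). Estimate (3.14) follows from $\nabla g(z')-\nabla g(z)=D^2g(z)(x'-x)+O(r^2)$. ∎

The *width* $\operatorname{wd}(W)$ of a compact set $W$ is the smallest $\varrho\ge0$ such that

$$|x-x'|\le\max\{\varrho,\,|t-t'|^{1/2}\}\qquad\text{for all }z,z'\in W.$$

It bounds the diameter of every time section of $W$. We also set

$$P_W(\rho)=\rho^{-2}\,(\nu\otimes\nu)\{(z,\zeta)\in W\times W:\ \|z-\zeta\|<\rho\}.$$

**Lemma 4** *If $\operatorname{wd}(W)<\rho\le\rho'$, then $P_W(\rho')\le5P_W(\rho)$.*

*Proof* Divide the time axis into half-open intervals of length $\rho^2$, and let $a_i$ be the masses of the corresponding parts of $W$. Then $\sum a_i^2\le\rho^2P_W(\rho)$. With $j_0=\lceil\rho'^2/\rho^2\rceil$ we have

$$\rho'^2P_W(\rho')\le\sum_{|i-j|\le j_0}a_ia_j\le(2j_0+1)\sum a_i^2.\qquad∎$$

## 4 Asymptotics of the multiplier and the active set

Throughout this section Assumption 1 holds, the data lie in $\mathcal O_\delta$ with $\delta$ small, and $w=\phi-y$. We first show that the multiplier does not push the control down to its lower bound.

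**Lemma 5** *Almost everywhere in $Q_{R/4}(z^*)$ we have $u=-p/\alpha$ and $a+c\le u\le b-c$.*

*Proof* Let $\psi=\phi+p/\alpha$. Since $\phi-a\ge c$, by Lemma 1 it suffices to prove $\psi\le o(1)$ in $Q_{R/4}(z^*)$.

In $Q_{8R}(z^*)$ we have $L^*\psi\ge-C$ and

$$\psi_0:=Lw=\phi-u=\min\{\psi,\,\phi-a\}.$$

A minimum of supersolutions is a supersolution, so $\tilde\nu=L^*\psi_0+C$ is a nonnegative measure. Thus Sect. 3 applies to $w$ with the measure $\tilde\nu$ and $f=-C$. We obtain the lower semicontinuous representative $\psi_0=L\tilde g+\check\Gamma*\tilde\nu$.

At $z\in\mathcal A$ we have $\psi_0(z)\le0$. Otherwise $Lw$ would be bounded below by a positive constant near $z$, and the comparison principle would give $w(z)>0$. Splitting the potential at distance $2r$ from $z$ and using (3.7) for $\tilde\nu$, we find

$$\operatorname{avg}_{Q_r(z)}\psi_0^+\le Cr+C\Lambda(z,r)\le C\omega(r).$$

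Moreover $\|\psi_0^+\|_{L^1(Q_{2R}(z^*))}=o(1)$, because $u^*>\phi^*$ there. The two bounds together give

$$\operatorname{avg}_{Q_r(z)}\psi_0^+=o(1)\qquad\text{uniformly in }z\in\mathcal A,\ r\le R.\tag{4.1}$$

Almost everywhere on $\mathcal A$ we have $Lw=0$, and hence $\psi=0$. Now take a sequence of data with $\delta\to0$ and points $z'\in Q_{R/4}(z^*)\setminus\mathcal A$. Let $r$ be the distance from $z'$ to $\mathcal A$, and rescale $\psi$ from $Q_r(z')$ to $Q_1(0)$.

The rescaled functions are uniformly bounded below. They solve backward heat equations with bounded zero order coefficients and bounded right-hand sides. By (4.1) their positive parts tend to zero in measure. Harnack's inequality [14] bounds them on $Q_{1/2}(0)$, so they are equicontinuous near the origin. Hence $\psi^+(z')\to0$. ∎

We now replace $R$ by $R/32$. By Lemma 5, equation (3.4) holds with

$$\nu=\mu/\alpha,\qquad f=\phi+(y-y_d)/\alpha.\tag{4.2}$$

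In particular $\mu$ is unique. Testing (3.4) with a cutoff function and using Lemma 1 shows that $|\nu|=o(1)$. Thus $g\to\phi^*-y^*$ in $L^1(Q_{2R}(z^*))$, and by (3.5) also in $C^2$. On the convex hull of $\mathcal A$, the space-time gradient of $g$ is therefore $o(1)$, and its space-time Hessian equals (2.2) up to $o(1)$.

Let $z_\pm=(x_\pm,t_\pm)$ be active points with largest and smallest time, and put $\ell=t_+-t_-$. We work at $z_+$. Since $E$ is even in time, the arguments apply to $z_-$ after time reversal. For $z,\zeta\in\mathcal A$ we write

$$s=t_+-t,\qquad\sigma=t_+-\tau,\qquad W_d=\{z\in\mathcal A:\ s\le d\}.$$

No mass lies after $t_+$, so (3.9) gives $\Gamma*\nu(z_+)=2g_t(z_+)=o(1)$. Since $\mathcal A$ has diameter $o(1)$, (3.3) and (3.7) yield $U(z_+;0,\infty)=o(1)$. Then (3.14) shows that $|x-x_+|\le o(1)\|z-z_+\|$ on $\mathcal A$. Hence

$$\|z-z_+\|=\sqrt s\ \text{ on }\mathcal A,\qquad F:=\int\frac{d\nu}s=o(1).\tag{4.3}$$

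Thus $z_+$ is unique. Also $\ell>0$, because $\nu\ne0$ has no atoms.

For $d>0$ define

$$\varphi_d(s)=\frac1s-\frac1{s+d},\qquad\Phi(d)=\int\varphi_d(s)\,d\nu,\qquad\Psi(d)=\sqrt{\ell d}+\int\min\{1,\sqrt{d/s}\}\,\frac{d\nu}s.$$

The function $\Psi$ is increasing and $\Psi(d)/\sqrt d$ is nonincreasing. For $d\le\ell$,

$$\theta(d):=d+\Phi(d)\le\Psi(d)=o(1),\qquad dF\le\Psi(d)^2.\tag{4.4}$$

**Lemma 6** *For $z\in\mathcal A$,*

$$|x-x_+|\le C\big(\sqrt s+\Psi(s)\big)\sqrt s,\qquad g_t(z_+)-g_t(z)=(\beta+o(1))s+O\big(\sqrt s\,\Psi(s)\big).\tag{4.5}$$

*There is $c_1>0$ such that for $0<d\le\ell$ and $z,z'\in W_d$,*

$$\nu(Q_r(z))\le C\theta(d)\,r^2\qquad\text{if }r\le2\sqrt d,\tag{4.6}$$

$$|x-x'|\le C\big(\sqrt d+\Psi(d)\big)|t-t'|^{1/2}\qquad\text{if }\|z-z'\|\ge\sqrt d\,e^{-c_1/\theta(d)}.\tag{4.7}$$

*Proof* By (4.3), $\Lambda(z_+,\sqrt s)\le\Psi(s)$ and $N(z_+,\cdot)=o(1)$. The first bound in (4.5) is therefore (3.14). Estimate (3.13) gives

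$$H^*(x-x_+)-s\,\mathbf e=o(1)s+O\big(\sqrt s\,\Psi(s)\big).$$

Inserting this into $g_t(z_+)-g_t(z)=\gamma^*s-\mathbf e\cdot(x-x_+)+o(1)(s+|x-x_+|)$ proves the second relation.

For $z\in W_d$ we have $\Theta(z,2\sqrt d)\le C\Theta(z_+,\sqrt d)\le C\theta(d)$, so (4.6) follows from (3.6).

Active points $\zeta\notin Q_{2\sqrt d}(z)$ satisfy $\sigma\ge d$ and $\|\zeta-z\|\ge\frac23\sqrt\sigma$. Combining this with (4.6), we obtain for $r\le2\sqrt d$

$$\Lambda(z,r)\le C\Psi(d),\qquad U(z;r,\infty)\le C\theta(d)\Big(1+\log\frac{2\sqrt d}r\Big)+CF.$$

If $r\ge\sqrt d\,e^{-c_1/\theta(d)}$, the last expression is at most $Cc_1+o(1)$. For small $c_1$ this gives $D^2g(z)+N(z,2r)\ge\frac12H^*$. With $r=\|z-z'\|$, estimate (3.14) yields $|x-x'|\le C(\sqrt d+\Psi(d))r<r$. Hence $r=|t-t'|^{1/2}$, and (4.7) follows. ∎

**Lemma 7** *With $\Pi(s)=(\sqrt s+\Psi(s))\Psi(s)$ we have, for all $d>0$,*

$$\Phi(d)^2=(16\pi\beta+o(1))\,d\,(F-\Phi(d))+O\Big(\int\varphi_d(s)\Pi(s)\,d\nu\Big).\tag{4.8}$$

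*Proof* Let

$$\kappa(z,\zeta)=\exp\Big(-|t-\tau|-\frac{|x-\xi|^2}{4|t-\tau|}\Big),$$

with $\kappa=0$ for $t=\tau$. The first identity in (3.9) becomes

$$8\pi g_t(z)=\int\frac{\kappa(z,\zeta)}{\sigma-s}\,d\nu(\zeta),\qquad z\in\mathcal A.\tag{4.9}$$

By (3.7), the integral of the absolute value is bounded uniformly in $z$. It follows that

$$I(z):=\int\kappa(z,\zeta)\Big(\frac1\sigma-\frac1{\sigma-s}\Big)d\nu(\zeta)=8\pi\big(g_t(z_+)-g_t(z)\big)+I_0(z),$$

where $I_0(z)=\int(\kappa(z,\zeta)-\kappa(z_+,\zeta))\,\sigma^{-1}d\nu(\zeta)$.

We multiply by $\varphi_d(s)$, integrate in $z$, and symmetrize in $z$ and $\zeta$. The elementary identity

$$\frac{\varphi_d(s)}\sigma+\frac{\varphi_d(\sigma)}s-\frac{\varphi_d(s)-\varphi_d(\sigma)}{\sigma-s}=\varphi_d(s)\varphi_d(\sigma)$$

gives

$$\Phi(d)^2=2\int\varphi_d(s)I(z)\,d\nu+\iint(1-\kappa)\,\varphi_d(s)\varphi_d(\sigma)\,d\nu\,d\nu.\tag{4.10}$$

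We claim that for $z\in\mathcal A\setminus\{z_+\}$,

$$\int_{\sigma\le2s}\big(2-\kappa(z,\zeta)-\kappa(z_+,\zeta)\big)\frac{d\nu(\zeta)}\sigma\le C\Psi(s)^2.\tag{4.11}$$

Put $d'=\min\{2s,\ell\}$ and $\rho=\sqrt{d'}\,e^{-c_1/\theta(d')}$. Outside $Q_\rho(z)$, the bracket is at most $C(s+\Psi(s)^2)\le C\Psi(s)$ by (4.5) and (4.7), and $\int_{\sigma\le2s}d\nu/\sigma\le C\Psi(s)$. Inside $Q_\rho(z)$ we have $\sigma\ge s/2$. By (4.6), this part contributes at most $C\theta(d')e^{-2c_1/\theta(d')}\le C\Psi(s)^2$. This proves (4.11).

For $\sigma>2s$ we move from $z_+$ to $z$, first in time and then in space. By (4.5) and the monotonicity of $\Psi(d)/\sqrt d$,

$$\begin{aligned}|\kappa(z,\zeta)-\kappa(z_+,\zeta)|&\le Cs\Big(1+\frac{|\xi-x_+|^2}{\sigma^2}\Big)+C\frac{|x-x_+|}{\sqrt\sigma}\\&\le C\big(s+\Psi(s)^2\big)+C\big(\sqrt s+\Psi(s)\big)\sqrt{s/\sigma}.\end{aligned}$$

With (4.4) and (4.11) we conclude that $|I_0(z)|\le C\Pi(s)$.

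By symmetry, $\varphi_d(\sigma)\le1/\sigma$ and (4.11), the double integral in (4.10) is at most $C\int\varphi_d\Psi^2\,d\nu$. It remains to insert (4.5) and to note that $\int s\varphi_d(s)\,d\nu=d(F-\Phi(d))$. ∎

**Theorem 1** *Let Assumption 1 hold, let $\delta$ be small and let $(y_d,\phi)\in\mathcal O_\delta$. Then the multiplier is unique, and there is exactly one active point at each of the times $t_-$ and $t_+$. Their distance in time is*

$$\ell=(4+o(1))\Big(\frac{\varepsilon}{\beta|\log\varepsilon|}\Big)^{1/2}.\tag{4.12}$$

*Uniformly for $0<d\le\ell$, the set $W_d=\mathcal A\cap\{t\ge t_+-d\}$ satisfies*

$$\mu(W_d)=(1+o(1))\,8\alpha\beta\int_0^d\sqrt{s(\ell-s)}\,ds,\tag{4.13}$$

$$\exp\big(-C/\sqrt{\ell d}\big)\le\operatorname{wd}(W_d)\le\exp\big(-c_2/\sqrt{\ell d}\big)\tag{4.14}$$

*with a constant $c_2>0$. The same holds for $\mathcal A\cap\{t\le t_-+d\}$.*

*Proof* *Step 1: a preliminary decay rate.* Let $\gamma(d)=\ell(d/\ell)^{2/5}$. For $0<d_0\le\ell$ put

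$$B=\max\Big\{1,\ \sup_{d_0\le d\le\ell}\Phi(d)/\gamma(d)\Big\}<\infty.$$

For $d_0\le d\le\ell$ we have $\int_{s\le d}d\nu/s\le2\Phi(d)\le2B\gamma(d)$. In particular $F\le2B\ell$. We sum over dyadic intervals, using $\frac25<\frac12$, the monotonicity of $\Psi$, and $s\varphi_d(s)\le\min\{1,d/s\}$. This gives

$$\Psi(d)\le CB\gamma(d),\qquad\int\varphi_d\Psi\,d\nu\le CB^2\gamma(d)^2.$$

Also $dF\le2B\gamma(d)^2$ and $\Pi=o(1)\Psi$. Thus (4.8) implies $B^2\le CB+o(1)B^2$. Hence $B\le C$ independently of $d_0$, and

$$F\le C\ell,\qquad\Psi(s)\le C\gamma(s),\qquad\Pi(s)\le C\ell^{3/2}(s/\ell)^{4/5}\qquad(0<s\le\ell).$$

*Step 2: the transform $\Phi$.* Since $\frac45+\frac25>1$, another dyadic summation gives

$$\int\varphi_d\Pi\,d\nu\le\min\{d,\ell\}\int\frac{\Pi(s)}{s^2}\,d\nu\le C\ell^{3/2}\min\{d,\ell\}.$$

Moreover $d(F-\Phi(d))\le F\min\{d,\ell\}$. So (4.8) becomes

$$\Phi(d)^2=16\pi\beta\,d\,(F-\Phi(d))+o(1)\,\ell\min\{d,\ell\},\qquad d>0.\tag{4.15}$$

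Letting $d\to\infty$ yields $F^2=16\pi\beta|\nu|+o(\ell^2)$. The same relation holds for $F_-=\int(t-t_-)^{-1}d\nu$, so $F-F_-=o(\ell)$.

By (4.9) and (4.5), $8\pi g_t(z_+)=(1+o(1))F$ and $8\pi g_t(z_-)=-(1+o(1))F_-$. On the other hand, (4.5) gives $g_t(z_+)-g_t(z_-)=(\beta+o(1))\ell$. Therefore

$$F=(4\pi\beta+o(1))\ell,\qquad|\nu|=(\pi\beta+o(1))\ell^2.\tag{4.16}$$

Solving the quadratic equation (4.15), we obtain uniformly in $d>0$

$$\Phi(d)=(1+o(1))\,8\pi\beta\big(\sqrt{d^2+d\ell}-d\big)=(1+o(1))\,8\beta\int_0^\ell\varphi_d(s)\sqrt{s(\ell-s)}\,ds.\tag{4.17}$$

*Step 3: proof of (4.13).* It suffices to consider a sequence of data with $\delta\to0$ and numbers $d$ with $d/\ell\to\vartheta\in[0,1]$. Let $\lambda$ be the image of the measure $(\ell d)^{-1/2}s^{-1}\nu$ under the map $z\mapsto s/d$. By (4.17), for every $\eta>0$,

$$\int\frac{d\lambda(r)}{r+\eta}\to\int\frac{d\lambda_\infty(r)}{r+\eta},\qquad d\lambda_\infty(r)=8\beta\sqrt{(1-\vartheta r)^+/r}\,dr.$$

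The functions $(1+r)/(\eta+r)$ span a dense subspace of $C([0,\infty])$. Indeed, their closed span contains all powers of $(1+r)^{-1}$, as one sees by differentiating at $\eta=1$. Thus $(1+r)^{-1}\lambda$ converges weakly to $(1+r)^{-1}\lambda_\infty$. The limit has no atoms, so $\int_{[0,1]}r\,d\lambda\to\int_0^1r\,d\lambda_\infty>0$. This is (4.13).

*Step 4: proof of (4.14).* By (4.17), $\theta(d)\le C\sqrt{\ell d}$. The upper bound then follows from (4.7).

For the lower bound let $M=\nu(W_d)$, so that $M\ge cd\sqrt{\ell d}$ by (4.13). Lemma 4 gives $P_{W_d}(\rho)\ge M^2/(45d)$ for $\operatorname{wd}(W_d)<\rho\le3\sqrt d$. With (3.7),

$$CM\ge\iint_{W_d\times W_d}\frac{d\nu\,d\nu}{\|z-\zeta\|^2}=2\int_0^\infty P_{W_d}(\rho)\,\frac{d\rho}\rho\ge\frac{cM^2}d\log\frac{3\sqrt d}{\operatorname{wd}(W_d)}.$$

Since $\sqrt d\ge\exp(-1/\sqrt{\ell d})$, the lower bound follows.

*Step 5: proof of (4.12).* By (3.2), (4.3), (4.16) and $\log(\ell/s)\le\ell/s$,

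$$-g(z_+)=E*\nu(z_+)=\frac{|\nu|}{8\pi}|\log\ell|+O(\ell^2).$$

By (3.9), the space-time gradient of $g$ at $z_+$ is $O(F)=O(\ell)$. Uniform convexity gives $\min_{\bar Q_R(z^*)}g=g(z_+)+O(\ell^2)$.

We compare $g$ with $\hat w=\phi-\hat y$, whose minimum over $\bar Q_R(z^*)$ is $-\varepsilon$. Adding the variational inequalities for $u$ and $\hat u$ gives

$$\|y-\hat y\|_{L^2}^2\le\int(\hat y-y)\,d\mu\le C\varepsilon\ell^2.$$

Since $\hat p\to p^*$ uniformly, $\hat u=-\hat p/\alpha$ in $Q_{8R}(z^*)$. Hence $g-\hat w=\hat y-y-E*\nu$ solves $L^*L(g-\hat w)=(y-\hat y)/\alpha$ in $Q_{4R}(z^*)$. As $E\in L^2_{\rm loc}$, the interior estimate gives $|g-\hat w|\le C(\sqrt\varepsilon\,\ell+\ell^2)$ on $\bar Q_R(z^*)$. Altogether,

$$\varepsilon=\Big(\frac\beta8+o(1)\Big)\ell^2|\log\ell|+O(\sqrt\varepsilon\,\ell).$$

Young's inequality absorbs the last term, and (4.12) follows. ∎

## 5 Lower error bounds for the optimal control problem

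Fix a degree $n\ge0$ and a shape constant $c_0>0$. Let $\mathcal U_h$ be the set of measurable functions $v$ on $\Omega_T$ with the following property. For almost every $t$, each point of $\Omega$ at distance more than $h$ from $\partial\Omega$ lies in a closed convex cell $D$ such that

- $\operatorname{diam}D\le h$ and $|D|\ge c_0h^2$;
- $v(\cdot,t)=\pi_D$ a.e. on $D$, or $v(\cdot,t)=\mathcal P(\pi_D)$ a.e. on $D$, for a polynomial $\pi_D$ of degree at most $n$.

This class contains continuous and discontinuous finite element controls on quasi-uniform meshes, as well as variationally discretized controls. It places no restriction on the time discretization or on the treatment of the state constraint. From now on constants may depend on $n$ and $c_0$.

We use the following consequence of the Remez inequality [2]. If a polynomial of degree at most $n$ is bounded by $1$ in modulus on half the area of a planar convex body, then it is bounded by $C(n)$ on the whole body.

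**Lemma 8** *Let the Slater condition hold, and let $a+c\le u\le b-c$ a.e. in $Q_{8R}(z^*)\subset\Omega_T$, so that Sect. 3 applies to $w=\phi-y$ with (4.2). Let $z_0=(x_0,t_0)\in\mathcal A\cap Q_{R/2}(z^*)$ and $r\le R/4$. Suppose that $|x-x_0|\le|t-t_0|^{1/2}$ on $\mathcal A\cap Q_{2r}(z_0)$, and that $W=\mathcal A\cap\bar Q_r(z_0)$ satisfies*

$$\operatorname{wd}(W)\le h^2,\qquad M:=\nu(W)\ge h^{1/2}.$$

*If $h\le h_0$, then for all $v\in\mathcal U_h$ and $2\le q<\infty$,*

$$\|u-v\|_{L^q(\Omega_T)}\ge c\,(hr)^{2/q}\,M/r^2.\tag{5.1}$$

*The constants $c,h_0>0$ are independent of $z_0$ and $r$.*

*Proof* Since $M\le Cr^2$, we have $h\le r$. Write $P=P_W$ and $m(z)=h+\Lambda(z,h)$. By Lemma 4,

$$P(h)\ge M^2/(45r^2)\ge ch.\tag{5.2}$$

*Step 1.* We claim that

$$\int_Wm\,d\nu\le CP(h).\tag{5.3}$$

Pairs of points in $W$ contribute at most $C\sum_{j\ge0}2^{-j}P(2^jh)\le CP(h)$.

The distance from $z\in W$ to $\operatorname{supp}\nu\setminus W$ is at least $(r^2-|t-t_0|)^{1/2}$. Since $\nu(Q_\rho(z))\le C\rho^2$, the mass outside $W$ contributes at most $Ch/(h+(r^2-|t-t_0|)^{1/2})$ to $m(z)$. Each time interval of length $h^2$ carries at most $Ch^2$ of the mass of $W$. The integral of this contribution over $W$ is therefore at most $Ch$, and (5.2) gives (5.3).

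*Step 2.* Let $\rho=h/K$, with a constant $K\ge2$ to be chosen, and let $h<1/K$. For $z\in W$ set

$$V(z)=\int_{W\cap Q_h(z)\cap\{\tau\ge t\}}\frac{d\nu(\zeta)}{(\rho+\|\zeta-z\|)^2}.$$

We show that there is a constant $A$, independent of $K$, with the following property. If $V(z)\ge Am(z)$, then for almost every $t'\in(t-2\rho^2,t-\rho^2)$ the cell $D\ni x$ at time $t'$ satisfies

$$\operatorname{avg}_D|u-v|(\cdot,t')\ge K^{-2}m(z).\tag{5.4}$$

Abbreviate $m=m(z)$. We have $u=\phi-Lg-\check\Gamma*\nu$ almost everywhere near $z$. Let $Y=\check\Gamma*(\nu|_{Q_{2h}(z)})$. The remaining terms vary by at most $Cm$ on $\bar Q_h(z)$. Hence there is a number $\bar u$ with

$$|u+Y-\bar u|\le Cm\ \text{ on }\bar Q_h(z),\qquad\int Y(x',t')\,dx'\le\nu(Q_{2h}(z))\le Ch^2m.$$

Thus $\operatorname{avg}_D|u-\bar u|\le Cm$.

Let $|x'-x|\le\rho$, and let $\zeta$ lie in the domain of integration of $V(z)$. Since $\operatorname{wd}(W)\le\rho$,

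$$|\xi-x'|\le2\sqrt{\tau-t'},\qquad\tau-t'\le2(\rho+\|\zeta-z\|)^2.$$

Hence $Y(x',t')\ge cV(z)$, and

$$u(x',t')\le\bar u-(cA-C)m\qquad\text{for }|x'-x|\le\rho.\tag{5.5}$$

If $\operatorname{avg}_D|u-v|\ge m$, then (5.4) holds. Otherwise $|v-\bar u|\le Cm$ on half of $D$. By (3.7), $m\le C\omega(h)$ is small, and $u$ stays away from $a$ and $b$. So the projection is inactive on that half, and the Remez inequality gives $|v-\bar u|\le Cm$ on all of $D$.

For large $A$, (5.5) now implies $|u-v|\ge m$ on $D\cap\{|x'-x|\le\rho\}$. By convexity this set has area at least $K^{-2}|D|$, which proves (5.4).

*Step 3.* By symmetry and Lemma 4,

$$\int_WV\,d\nu\ge c\int_\rho^hP(\rho')\,\frac{d\rho'}{\rho'}\ge cP(h)\log K.$$

In view of (5.3), we can fix $K$ so that $\int_WV\,d\nu\ge2A\int_Wm\,d\nu$. The set $W'=\{z\in W:V(z)\ge Am(z)\}$ then carries at least half of $\int_WV\,d\nu$. Since $V\le CK^2m$, we obtain $\int_{W'}m\,d\nu\ge cP(h)$.

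Choose a maximal family of points $z_i\in W'$ whose times are at least $\rho^2$ apart. The cylinders $Q_h(z_i)$ cover $W'$. On each of them $m\le Cm(z_i)$, and each has mass at most $Ch^2m(z_i)$. Hence $\sum_ih^2m(z_i)^2\ge cP(h)$.

The sets $\{|x-x_i|\le h\}\times(t_i-2\rho^2,t_i-\rho^2)$ are disjoint, and their union $\Sigma$ has measure at most $Ch^2r^2$. By (5.4) and (5.2),

$$\int_\Sigma|u-v|^2\ge c\sum_i\rho^2h^2m(z_i)^2\ge ch^2M^2/r^2.$$

Hölder's inequality on $\Sigma$ gives (5.1). ∎

Our main result follows by combining this lemma with Theorem 1.

**Theorem 2** *Let Assumption 1 hold and let $\delta$ be small. There is $c>0$ such that for all $(y_d,\phi)\in\mathcal O_\delta$, all $h\le c\ell^4$ and all $2\le q<\infty$,*

$$\inf_{v\in\mathcal U_h}\|u-v\|_{L^q(\Omega_T)}\ge c\,\ell^{-1/q}\,h^{2/q}\,\min\{\ell,\,|\log h|^{-1}\}^{1+2/q}.\tag{5.6}$$

*In particular, for each such pair of data and all sufficiently small $h$,*

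$$\inf_{v\in\mathcal U_h}\|u-v\|_{L^2(\Omega_T)}\ge c\,\ell^{-1/2}\,h\,|\log h|^{-2}.$$

*Proof* Let $m_0=\min\{\ell,|\log h|^{-1}\}$, and define $d\le\ell$ by $\sqrt{\ell d}=\min\{1,c_2/2\}\,m_0$. We apply Lemma 8 with $z_0=z_+$ and $r=\sqrt d$.

The condition on $u$ holds by Lemma 5. By (4.3), the condition on the active points holds and $W=W_d$. Estimate (4.14) gives $\operatorname{wd}(W)\le h^2$. By (4.13), $M\ge cm_0d\ge cm_0^3/\ell$. This exceeds $h^{1/2}$ if $h\le c\ell^4$ with $c$ small. Now (5.1) is (5.6). ∎

The obstruction to orders above one does not require the violation $\varepsilon$ to be small.

**Theorem 3** *Let the data satisfy the Slater condition. Suppose that there are $z^*=(x^*,t^*)\in\operatorname{supp}\mu\cap\Omega_T$ and $c>0$ such that*

$$a+c\le u\le b-c\ \text{ a.e. near }z^*,\qquad\phi-y(x,t^*)\ge c|x-x^*|^2\ \text{ for }x\text{ near }x^*.$$

*Then for all $\eta>0$ and $2\le q<\infty$ there is $c_\eta>0$ such that, for all small $h$,*

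$$\inf_{v\in\mathcal U_h}\|u-v\|_{L^q(\Omega_T)}\ge c_\eta h^{2/q+\eta}.$$

*Proof* Translate so that $z^*=0$, and apply Sect. 3 with (4.2) and a small fixed $R$. Put $H=D^2g(0)+N(0,0)$, which is well defined by (3.7).

Average $w$ over the spatial segment from $-re$ to $re$, where $|e|=1$. By (3.10) and dominated convergence with majorant $C\|\zeta\|^{-2}$, we have $r^{-2}\operatorname{avg}w\to\frac16e\cdot He$. Hence $H$ is positive definite. By (3.14) and (3.7), all active points near $0$ satisfy $|x|\le|t|^{1/2}$.

Fix an integer $j\ge\max\{12,6/\eta\}$ and a small number $\eta_0>0$. The constants $C$ below depend on neither. Choose $r_1\le R/2$ such that $|x|\le|t|^{1/2}$ on $\mathcal A\cap Q_{2r_1}$ and

$$U(0;0,2r_1)+\omega(r_1)\le\eta_0.$$

Let $h_1=h^{2/j}$ and $r=\sup\{r':\nu(Q_{r'})\le h_1^3\}$. Then $r>0$, and $r\to0$ as $h\to0$ because $0\in\operatorname{supp}\nu$. The set $W=\mathcal A\cap\bar Q_r$ satisfies

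$$\nu(Q_r)\le h_1^3=h^{6/j}\le\nu(W).$$

By Lemma 8 it remains to show that $\operatorname{wd}(W)\le h^2$ for small $h$.

Let $z\in W$ with $t\ge0$; the case $t\le0$ is symmetric. Consider an active point $\zeta\in Q_{r_1}(z)$ with $\tau<t$. Either $\zeta\in Q_r$, or $\tau\le-r^2$ and then $\|\zeta-z\|\ge\|\zeta\|$. Hence

$$\int_{h_1\le\|\zeta-z\|<r_1}\Gamma(z-\zeta)\,d\nu\le C(h_1+\eta_0)\le C\eta_0.$$

By (3.1) and (3.8) at the radii $h_1$ and $r_1$, the same bound holds for $\check\Gamma$. Then (3.3) and (3.7) give $U(z;h_1,r_1)\le C\eta_0$.

Next we average (3.6) over the radii between $h_1$ and $\sqrt{h_1}$. Using (3.7), we obtain

$$|\log h_1|\sup_{\rho\le h_1}\frac{\nu(Q_\rho(z))}{\rho^2}\le C\int_{h_1}^{\sqrt{h_1}}\Theta(z,r')\,\frac{dr'}{r'}\le C\big(U(z;h_1,\sqrt{h_1})+\omega(h_1)\big)\le C\eta_0.$$

Since $h^2=h_1^j$, this implies $U(z;h^2,r_1)\le Cj\eta_0$. Moreover $|N(z,r_1)-N(0,r_1)|\le C\Lambda(0,r_1)\le C\eta_0$. Therefore

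$$|D^2g(z)+N(z,\rho)-H|\le Cj\eta_0\qquad\text{for }h^2\le\rho\le r_1.$$

Choose $\eta_0$ so small that this forces $D^2g(z)+N(z,\rho)\ge\frac12H$. For small $h$, (3.14) and (3.7) then give $|x-x'|<\|z-z'\|$ for all $z,z'\in W$ with $\|z-z'\|\ge h^2$. Thus $\operatorname{wd}(W)\le h^2$. ∎

*Remark 1* For data in $\mathcal O_\delta$, the points $z_\pm$ satisfy the hypotheses of Theorem 3. They lie in $\operatorname{supp}\mu$ by (4.13), and Lemma 5 gives the condition on $u$. Moreover $|D^2E*\nu(\cdot,t_+)|\le CF=o(1)$, so $w(\cdot,t_+)$ is uniformly convex near $x_+$. The same holds at $t_-$.

**Corollary 1** *Let the assumptions of Theorem 2 or Theorem 3 hold, and let $2\le q<\infty$.*

*(i) The optimal control does not belong to $L^q(0,T;W^{\sigma,q}(\Omega))$ for any $\sigma>2/q$. In particular, $u\notin L^2(0,T;H^{1+\eta}(\Omega))$ for every $\eta>0$.*

*(ii) Let $u_{h,k}$ be the discrete controls of [10] on quasi-uniform triangulations, with $C^*h^2|\log h|^3\le k\le2C^*h^2|\log h|^3$. Then*

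$$\lim_{h\to0}\frac{\log\|u-u_{h,k}\|_{L^q(\Omega_T)}}{\log h}=\frac2q.$$

*Proof* Suppose that (i) fails. Take a grid of squares of diameter $h$, and project $u(\cdot,t)$ onto polynomials of degree $n\ge\sigma$ on each square contained in $\Omega$. Keep $u$ unchanged elsewhere. This gives $v\in\mathcal U_h$ with error $O(h^\sigma)$, contrary to the lower bound.

In (ii), $u_{h,k}$ is the projection onto $[a,b]$ of a function that is piecewise linear in space. It therefore belongs to $\mathcal U_h$, and the lower bound applies. The upper bound follows from (1.4) and $\|u-u_{h,k}\|_{L^\infty}\le b-a$. ∎

## 6 Examples

*Example 1* Let $\Omega$ be the unit disc, $T=1$, $y_0=0$ and $b=-a=30$. Define the polynomials

$$y^*=16\,t^2(1-t)^2(1-|x|^2)^4,\qquad u^*=Ly^*,\qquad p^*=-\alpha u^*,\qquad y_d^*=y^*+\alpha L^*Ly^*.$$

Then $|u^*|\le25$ and $p^*(1)=0$, and the normal derivatives of $y^*$ and $p^*$ vanish. So $(y^*,u^*)$ solves the free problem. Assumption 1 holds with $z^*=(0,\frac12)$, $\phi^*=1$, $H^*=8I$ and $\beta=16$.

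For $\phi=1-\varepsilon$, Theorem 1 gives, as $\varepsilon\to0$,

$$\ell\sim\big(\varepsilon/|\log\varepsilon|\big)^{1/2},\qquad|\mu|\sim16\pi\alpha\,\varepsilon/|\log\varepsilon|.$$

For each fixed small $\varepsilon>0$ the bound (1.5) holds, and the scheme in Corollary 1(ii) converges in $L^2$ with order exactly one. Both conclusions persist under small perturbations of $(y_d,\phi)$ in $C^1(\bar\Omega_T)\times\mathbb R$.

*Example 2* The uniqueness and nondegeneracy in Assumption 1 can be achieved by an arbitrarily small smooth perturbation. Let $y_d^*$ be any target whose free state has a global maximum point $z^*\in\Omega_T$ with $a<y^*(z^*)$ and $u^*(z^*)<b$. The control bounds may be active elsewhere.

Choose $\chi\in C_c^\infty(\Omega_T)$, supported where $a<u^*<b$, with a unique and nondegenerate global maximum at $z^*$. For small $\eta>0$, the target $y_d^*+\eta(\chi+\alpha L^*L\chi)$ has the free state $y^*+\eta\chi$ and the adjoint state $p^*-\alpha\eta L\chi$. It therefore satisfies Assumption 1.
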